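# On Regret and Rebalancing: The Robust Price of Cover's Option When Prices Can Jump

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study the option that pays the wealth of the best constant rebalanced portfolio in hindsight, when quadratic variation is restricted but the number of trading dates is not. Consider a bond and a fixed number $d$ of stocks whose log returns have quadratic variations at most $q_1^2,\dots,q_d^2$. As these budgets grow in fixed proportions, the optimal no-arbitrage upper bound is asymptotic to $(d+1)\prod_i (q_i\ln q_i/\sqrt{2\pi})$. This exceeds the Black–Scholes price for independent stocks by a factor of $(d+1)!\prod_i\ln q_i$. It determines the minimax regret up to a vanishing error, with no separate bound on individual returns. No strategy attains this order for all budgets at once, and an integral test describes the cost of not knowing the budget. For one stock with simple returns bounded by $m<1$ and budget $q^2$, we give explicit bounds that differ by one dollar when $q^2/m^2$ is an integer.

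## 1. Introduction

A guarantee on regret is also a bound on the price of an option. DeMarzo, Kremer and Mansour (2005) develop this link for a market in which prices may jump and the main restriction is a budget for quadratic variation. Their benchmark is the best single asset, so their option is a call. They note that their momentum strategy resembles the universal portfolio of Cover (1991), which competes with a stronger benchmark: the best portfolio that is rebalanced to fixed weights in every period. We refer to the claim that pays this benchmark as *Cover's option*.

What is the optimal bound for Cover's option in their market? A call never costs more than the stock, but Cover's option has no such ceiling. Under Black and Scholes, with one stock of total variance $q^2$, its price is $1+q/\sqrt{2\pi}$. One might expect jumps to change only the constant.

We show that they change the order of growth. Suppose that the squared log returns of stock $i$ sum to at most $q_i^2$, where $q_i=\sigma_iq$ and the proportions $\sigma_1,\dots,\sigma_d$ are fixed. As $q\to\infty$, the lowest bound that is valid for all horizons is

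$$(1+o(1))\,(d+1)\prod_{i=1}^d\frac{q_i\ln q}{\sqrt{2\pi}}.$$

If log returns are also bounded by $m$, the same formula holds as $\min(q,m)\to\infty$, with $\ln\min(q,m)$ in place of $\ln q$.

The hedge is a universal portfolio with an unusual prior. Almost all of its capital goes to portfolios that are nearly undiversified, and it is spread uniformly in the *iterated* logarithms of the small weights. The adversary first uses a few very large jumps to select the orders of magnitude of these weights. He then spends his budget on jumps fitted to them.

We also ask what the investor can achieve without knowing $q$. For positive nondecreasing $h$, a finite initial capital can secure the fraction $1/(q^dh(\ln q))$ of the benchmark for all $q\ge1$ if and only if $\int_0^\infty s^{d-1}ds/h(s)<\infty$. The rate for a known budget fails this test.

### 1.1. Illustration

Two examples convey the main ideas. The first shows that a small budget can support a high price.

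**EXAMPLE 1 (One crash):** A stock rises smoothly at rate $m<1$ until a standard exponential time $T$, when it loses the fraction $m$ of its value and stops. The price is a martingale. The smooth rise uses no quadratic variation, so the squared simple returns sum to $m^2$. A portfolio with weight $b$ in the stock ends with $(1-mb)e^{mbT}$. The best weight is $0$ if $T\le1$ and $1$ if $T\ge1/(1-m)$. In between, the best portfolio earns $e^{T-1}/T$. Cover's option is therefore worth
$$1+e^{-1}\ln\frac1{1-m},$$
which is unbounded as $m\to1$. This is why we use log returns when jumps are unrestricted.

The second example is an informal count that explains the extra logarithm.

**EXAMPLE 2 (Small positions):** Consider a portfolio with weight $e^{-L}$ in the stock. The position hardly matters unless the stock has a log return of about $L$. On a slightly larger jump it dominates the portfolio, and raising it by one percent raises wealth by one percent. A budget of $q^2$ pays for $n=q^2/L^2$ such jumps. These distinguish between values of $L$ that differ by $1/\sqrt n=L/q$. The investor must thus cover about $\int_1^q q\,dL/L=q\ln q$ different portfolios.

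### 1.2. Literature Review

The approach of DeMarzo, Kremer and Mansour (2005) is continued in their papers of 2006 and 2016, and Gofer and Mansour (2011) apply it to exotic options. Abernethy, Frongillo and Wibisono (2012) and Abernethy et al. (2013) show that for convex European payoffs the value of the game tends to the Black–Scholes price as jumps become small. Our concern is with large jumps.

Ordentlich and Cover (1998) introduced the option that we study. They found its exact super-replication cost over $n$ periods with unrestricted returns, which grows like $n^{d/2}$. They also found its Black–Scholes price for one stock, a calculation extended by Garivaltis (2019). Jamshidian (1992) and Cross and Barron (2003) study universal portfolios in continuous time, where performance is governed by the variation of the path.

The closest work is that of Hazan and Kale (2009, 2015). They obtain regret that is logarithmic in the quadratic variation of simple returns about their mean. They assume that gross returns are bounded away from zero, their constants depend on this floor, and they ask whether it can be removed. Tsai, Lin and Li (2023) give data-dependent bounds without a floor, but these grow with the horizon. We show that for simple returns a horizon-free bound cannot dispense with the floor once the budget reaches one. For log returns it can, and we find the optimal regret including its constant term. Unlike these authors, we do not address computational efficiency.

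Several of our tools come from elsewhere. Shtarkov (1987) expressed minimax regret as the integral of a maximized likelihood. Rissanen (1996) and Xie and Barron (2000) evaluate it asymptotically for a fixed experiment, the latter using mixtures with extra mass near the boundary. In our problem the adversary designs the experiment as it proceeds, in the spirit of Chernoff (1959). Single-jump martingales are extremal for variance swaps (Hobson and Klimmek (2012)), and exponential tails are extremal under a quadratic variation budget (Stolyarov et al. (2021)). Finally, priors that are nearly uniform in an iterated logarithm go back to Robbins (1970) and are used for portfolios by Orabona and Jun (2024). Their purpose there is the law of the iterated logarithm.

## 2. Model

There are $n$ periods, a bond $i=0$ with zero interest, and stocks $i=1,\dots,d$. The return of asset $i$ in period $j$ is $r_{i,j}>-1$. Its log return is $\rho_{i,j}=\ln(1+r_{i,j})$, with $\rho_{0,j}=0$. A trading strategy chooses arbitrary dollar positions $\theta_j\in\mathbb R^d$ as a function of earlier returns. Its value satisfies $G_j=G_{j-1}+\sum_i\theta_{i,j}r_{i,j}$.

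Let $B=\{b\in\mathbb R_+^{d+1}:\sum_i b_i=1\}$ be the set of portfolios, and write

$$\Lambda_\rho(b)=\sum_{i=0}^db_ie^{\rho_i},\qquad W(b)=\prod_{j=1}^n\Lambda_{\rho_j}(b),\qquad W^*=\max_{b\in B}W(b).$$

Cover's option pays $W^*$.

**DEFINITION 1.** Given a set $\Psi$ of price paths, the *optimal bound* $V(\Psi)$ is the infimum of those $c$ such that, for every $n$, some strategy with $G_0=c$ satisfies $G_n\ge W^*$ on all $n$-period paths in $\Psi$.

By scaling, $\ln V(\Psi)$ is the minimax value of the regret $\ln W^*-\ln G_n$ for an investor who starts with one dollar, taken over the worst horizon.

We consider two restrictions. For one stock, $V^s(q,m)$ denotes the optimal bound under the restriction of DeMarzo, Kremer and Mansour (2005),

$$\sum_jr_j^2\le q^2,\qquad |r_j|\le m.$$

For $d$ stocks we fix $\sigma_1,\dots,\sigma_d>0$ and set $q_i=\sigma_iq$. We let $V(q,m)$ denote the optimal bound on

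$$\Psi(q,m)=\Big\{\sum_j\rho_{i,j}^2\le q_i^2\ \text{ and }\ |\rho_{i,j}|\le m\ \text{ for all } i,j\Big\},$$

where $m=\infty$ is allowed.

All our strategies are *mixtures*. The investor spreads his capital over portfolios according to a finite measure $\mu$ on $B$, pays $\mu(B)$, and receives $\int W\,d\mu$. Such a strategy needs neither short sales nor knowledge of $n$.

## 3. Regret and Jumps

### 3.1. The adversary's price paths

Our lower bounds repeat the construction of Example 1. A *block with jump* $\rho\in\mathbb R^d$ lasts a standard exponential time $T$. During this time stock $i$ grows at rate $1-e^{\rho_i}$, and at the end its price is multiplied by $e^{\rho_i}$. The block multiplies the wealth of portfolio $b$ by

$$\Lambda_\rho(b)\,e^{-(\Lambda_\rho(b)-1)T}.\tag{1}$$

A *plan* runs a bounded number of blocks, with independent waiting times and with jumps from a finite set. The next jump, and the decision to stop, may depend on the integer parts $\lfloor\ln T\rfloor$ for the earlier blocks. For a plan, $W(b)$ denotes the product of the factors (1).

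**LEMMA 1.** Fix a plan. For small $\delta>0$ there is a discrete-time martingale price process on the same probability space, with a finite horizon and finitely many paths, such that:

(i) The returns on each path are an initial segment of a jump sequence of the plan, interspersed with returns whose squares sum to $O(\sqrt\delta)$, uniformly over paths.

(ii) Almost surely, the jumps agree with those of the plan for all small $\delta$, and the wealth of each portfolio $b$ converges to $W(b)$.

Consequently $V(\Psi)\ge EW^*$ for either restriction of section 2, provided that all jump sequences of the plan satisfy it, with strict inequality in the budgets.

The factor (1) is the likelihood ratio of two exponential distributions. Thus $W(b)$ is the density of a probability $P_b$ under which the waiting times are $\mathcal E/\Lambda_\rho(b)$, with independent standard exponential variables $\mathcal E$. We write $E_b$ for its expectation. Define

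$$\gamma(\nu)=\frac{\nu^\nu e^{-\nu}}{\Gamma(\nu)},$$

so that $\gamma(1)=e^{-1}$ and $\gamma(\nu)\sim\sqrt{\nu/2\pi}$ as $\nu\to\infty$.

**LEMMA 2.** Suppose that a plan consists of $n_s\ge1$ blocks with jump $\rho^s$, for $s=1,\dots,d$. Write $\Lambda_s=\Lambda_{\rho^s}$. For every continuous $\phi\ge0$ on $B$,

$$E\max_b\phi(b)W(b)\ \ge\ \prod_{s=1}^d\gamma(n_s)\int_B\phi(b)\left|\det\frac{\partial(\ln\Lambda_1,\dots,\ln\Lambda_d)}{\partial(b_1,\dots,b_d)}\right|db_1\cdots db_d .$$

### 3.2. Bounds based on simple returns

With one stock and simple returns, repeated crashes are close to the worst case.

**PROPOSITION 1.** Let $0<m\le q$, $m<1$ and $\nu=q^2/m^2$. Then

$$1+\gamma(\lfloor\nu\rfloor)\ln\frac1{1-m}\ \le\ V^s(q,m)\ \le\ 2+\gamma(\nu)\ln\frac1{1-m}.$$

If the budget is the only restriction and $q<1$, we may take $m=q$. Example 1 is then optimal to within one dollar. By monotonicity, $V^s(q,m)=\infty$ when $q\ge1$ and $m\ge1$.

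## 4. Optimal Bounds

We now turn to log returns and to our main result.

**PROPOSITION 2.** Fix $d$ and $\sigma_1,\dots,\sigma_d$, and let $\lambda=\ln\min(q,m)$. As $\lambda\to\infty$,

$$V(q,m)=(1+o(1))\,(d+1)\,\lambda^d\prod_{i=1}^d\frac{q_i}{\sqrt{2\pi}}.$$

In particular, when jumps are unrestricted the minimax regret is

$$\sum_{i=1}^d\ln\frac{q_i}{\sqrt{2\pi}}+d\ln\ln q+\ln(d+1)+o(1).$$

The proof uses the following coordinates. Let $k$ be an asset with the largest weight in $b$, and set

$$z_i=b_i/b_k,\qquad L_i=\ln(1/z_i),\qquad x_i=\ln(1+L_i).$$

We write $b=b(k,x)$, where $x=(x_i)_{i\ne k}\in[0,\infty]^d$. Proposition 2 says that each unit of volume in $x$ costs $\prod_i(q_i/\sqrt{2\pi})$, and that the investor must cover the cube $[0,\lambda]^d$ for each of the $d+1$ choices of $k$.

Call $x$ *$a$-separated* if its coordinates are finite, are at least $a$, and differ from each other by at least $a$. Let $D(a,H)$ be the set of such $x$ with $\max_i x_i\le\ln H$. Then

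$$\operatorname{vol}D(a,H)=(\ln H-da)_+^d.\tag{2}$$

A separated point ranks the assets by decreasing weight as $i_0=k,i_1,\dots,i_d$, with $1+L_{i_s}\ge e^a(1+L_{i_{s-1}})$.

From here on, $C$ denotes constants that depend only on $d$ and the $\sigma_i$. In the lemmas, $o(1)$ denotes a quantity that tends to zero as $a\to\infty$, uniformly in $q$, $m$, $H$, the portfolio and the path.

The next lemma identifies the cheapest jump that lifts an asset above all those ranked before it. Put $v_0=0$ and $v_i=\sigma_ie_i\in\mathbb R^d$. For a vector $\rho$ of log returns let $y=(\rho_i/\sigma_i)_{i=1}^d$, so that $\rho_i=\langle v_i,y\rangle$ for $i=0,\dots,d$.

**LEMMA 3.** For each ranking $i_0,\dots,i_d$ there are an orthonormal basis $f_1,\dots,f_d$ and positive numbers $\eta_1,\dots,\eta_d$ such that:

(i) $\prod_s\eta_s=\prod_i\sigma_i$;

(ii) $\langle v_{i_s}-v_{i_t},f_s\rangle=\eta_s$ for $t<s$;

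(iii) $\min_{t<s}\langle v_{i_s}-v_{i_t},y\rangle\le\eta_s\langle f_s,y\rangle$ for every $y$.

Part (i) is the reason that all rankings cost the same. Orthonormality will allow the adversary to use up all $d$ budgets at once.

### 4.1. The investor's strategy

Fix a path in $\Psi(q,m)$ and a best portfolio $\hat b=b(k,\hat x)$. Set

$$Q=q\Big(2\sum_i\sigma_i^2\Big)^{1/2},\qquad M=\min(2m,Q),\qquad\kappa=\frac1{16d}.$$

We need a rough estimate that holds everywhere and a sharp one for separated portfolios.

**LEMMA 4.** Let $Q\ge1$ and $b=b(k,x)$. Suppose that for each $i\ne k$, either $\hat x_i\le x_i\le\hat x_i+\kappa/Q<\infty$ or $0\le\hat z_i-z_i\le\kappa e^{-M}/Q$. Then $W(b)\ge W^*/2$.

**LEMMA 5.** If $\hat x\in D(a,H)$ and $q\ge e^aH$, then

$$\prod_i\frac{q_i}{\sqrt{2\pi}}\int_{\|x-\hat x\|_\infty\le1}W(b(k,x))\,dx\ \ge\ (1-o(1))\,W^*.$$

### 4.2. The adversary's strategy

A *round at height $H$* consists of $d+1$ blocks. Block $i\ge1$ has jump $He_i$, and block $0$ has jump $-H(1,\dots,1)$. From the waiting times we form the *readings*

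$$\ell_i=\lfloor\ln T_i\rfloor+H\quad(i\ge1),\qquad\ell_0=\lfloor\ln T_0\rfloor.$$

Under $P_b$, the reading $\ell_i$ is within one of $\ln\mathcal E_i-\ln\big(b_i+(1-b_i)e^{-H}\big)$. The argument of the last logarithm lies between $\max(b_i,e^{-H})$ and twice that number. Also $z_i/(d+1)\le b_i\le z_i$. Hence

$$|\ell_i-\min(L_i,H)|\le|\ln\mathcal E_i|+C,\qquad P_b(|\ln\mathcal E_i|>t)\le2e^{-t}.\tag{3}$$

A single round therefore measures every $L_i$ below $H$. The adversary then chooses $d$ jumps, each just large enough to make one of the small positions dominant.

**LEMMA 6.** Let $a$ be large, $H\ge e^a$ and $q\ge e^aH$. There is a plan whose jumps satisfy $|\rho_i|\le CH$, and whose squared jumps in each stock $i$ sum to less than $q_i^2$, such that for every continuous $\phi\ge0$,

$$E\max_b\phi(b)W(b)\ \ge\ (1-o(1))\prod_i\frac{q_i}{\sqrt{2\pi}}\ \sum_{k=0}^d\int_{D(a,H)}\phi(b(k,x))\,dx.$$

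The $o(1)$ term does not depend on $\phi$.

**PROOF OF PROPOSITION 2.** Take $a=\sqrt\lambda$ and $H=e^{\lambda-a}$. For large $\lambda$ we have $H\ge e^a$, $q\ge e^aH$ and $CH\le m$. By (2), $D(a,H)$ has volume $(1-o(1))\lambda^d$. The lower bound follows from Lemma 6 with $\phi=1$, together with Lemma 1.

For the upper bound fix $\varepsilon>0$. For each $k$, invest in the portfolios $b(k,x)$, $x\in[0,\lambda]^d$, with constant density $(1+\varepsilon)\prod_i(q_i/\sqrt{2\pi})$. This costs $1+\varepsilon$ times the claimed amount. By Lemma 5, for large $\lambda$ it pays at least $W^*$ whenever $\hat x\in D(a,H)$.

If $\hat x\notin D(a,H)$, we round the best portfolio as follows. When $\hat L_i\le M$, round $\hat x_i$ up to a multiple of $\kappa/Q$. When $\hat L_i>M$, round $\hat z_i$ down to a multiple of $\kappa e^{-M}/Q$. Invest two dollars in every portfolio that can arise in this way. By Lemma 4, this covers all remaining paths.

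It remains to count these portfolios. The second kind of rounding has $O(q)$ outcomes. Since $\ln(1+M)=\lambda+O(1)$, each coordinate has $O(q\lambda)$ outcomes in all. If $\hat x\notin D(a,H)$, then some coordinate is below $a$, above $\lambda-a$, or within $a$ of another. Given the other rounded coordinates, that one has $O(qa)$ outcomes. The additional cost is therefore $O(q^d\lambda^{d-1}a)=o(q^d\lambda^d)$. ♦

### 4.3. Unknown quadratic variation

The strategy above uses $q$ to decide where its prior ends. A uniform density on $[0,\infty)^d$ has infinite mass, and the next result shows that no other kind of strategy avoids this difficulty.

**PROPOSITION 3.** Fix $d$ and $\sigma_1,\dots,\sigma_d$, and let $h:[0,\infty)\to(0,\infty)$ be nondecreasing. There is a single strategy with finite initial capital that satisfies

$$G_n\ge\frac{W^*}{q^d\,h(\ln q)}$$

for all $n$, all $q\ge1$ and all $n$-period paths in $\Psi(q,\infty)$, if and only if

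$$\int_0^\infty\frac{s^{d-1}}{h(s)}\,ds<\infty.$$

Thus a regret of $d\ln q+d\ln\ln q+\beta\ln\ln\ln q+O(1)$ can be guaranteed for all large $q$ at once exactly when $\beta>1$.

### 4.4. Comparison to Black and Scholes

Let the stocks be independent geometric Brownian motions with total variances $q_i^2$. Under the pricing measure, $\ln W(b)=\sum_{i\ge1}(b_iq_iZ_i-b_i^2q_i^2/2)$ with $Z$ standard normal. Let $K$ be the simplex with vertices $0,q_1e_1,\dots,q_de_d$. Completing the square, as in Vitale (1996), gives

$$EW^*=(2\pi)^{-d/2}\int_{\mathbb R^d}e^{-\operatorname{dist}(w,K)^2/2}\,dw=\frac{1+o(1)}{d!}\prod_i\frac{q_i}{\sqrt{2\pi}}\qquad(q\to\infty).$$

The robust bound exceeds this price by the factor $(1+o(1))(d+1)!\,\lambda^d$. For an at-the-money call, by contrast, the Black–Scholes price approaches the trivial robust bound of one as $q$ grows.

The two prices also come from different portfolios. Under Black and Scholes, equal volumes of $B$ contribute equally to the leading term. With large jumps, the leading term comes from arbitrarily small neighborhoods of the vertices of $B$.

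## 5. Conclusion

A budget for the quadratic variation of log returns is enough to bound the price of Cover's option at all horizons. We have found the asymptotic value of the optimal bound, a strategy that attains it, and the cost of not knowing the budget. The adversary's paths are very long, and we have not determined the bound when the horizon is also limited. The case in which the number of stocks grows with the budget also remains open.

## 6. Appendix

**PROOF OF LEMMA 1.**

Consider a block whose jump has simple returns $r_i=e^{\rho_i}-1$. In each period let the return be $r$ with probability $\delta/(1+\delta)$, which ends the block, and $-\delta r$ otherwise. The conditional mean is zero. We realize the number of periods before the jump as $N=\lfloor T/\ln(1+\delta)\rfloor$, which has the required geometric distribution. Apply the rules of the plan to $\delta(N+1)$ in place of $T$. End the process after $\lfloor\delta^{-3/2}\rfloor$ periods, adding zero returns if the plan finishes earlier.

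Each return other than a jump is $O(\delta)$, whether simple or logarithmic. This gives (i). Almost surely $\delta(N+1)\to T$ and $\ln T$ is not an integer. So for small $\delta$ the same decisions are taken, and the plan finishes in time. A block multiplies wealth by $\Lambda(1-\delta(\Lambda-1))^N$, where $\Lambda=\Lambda_\rho(b)$, and this converges to (1). This gives (ii).

Under the final hypothesis, all paths lie in $\Psi$ for small $\delta$. Every strategy has $EG_n=G_0$, so $V(\Psi)$ is at least the expected payoff of the option. By (ii), the lower limit of this payoff as $\delta\to0$ is at least $W^*$. Fatou's lemma completes the proof. ♦

**PROOF OF LEMMA 2.**

The map $b\mapsto(\Lambda_s(b))_s$ is affine. If it is singular, the right side is zero, so assume that it is injective. The total waiting times $\tau_s$ for the $d$ kinds of block are independent Gamma variables with shapes $n_s$, and

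$$W(b)=\prod_s\Lambda_s(b)^{n_s}e^{-(\Lambda_s(b)-1)\tau_s}.$$

When some $b\in B$ solves $\Lambda_s(b)=n_s/\tau_s$ for all $s$, bound the maximum from below by its value at that $b$. Otherwise bound it by zero. At that $b$, the $s$-th factor of $W$ times the density of $\tau_s$ equals

$$\Big(\frac{n_s}{\tau_s}\Big)^{n_s}e^{\tau_s-n_s}\cdot\frac{\tau_s^{n_s-1}e^{-\tau_s}}{\Gamma(n_s)}=\frac{\gamma(n_s)}{\tau_s}.$$

Now change variables from $\tau$ to $b$, using $\ln\tau_s=\ln n_s-\ln\Lambda_s(b)$. ♦

**PROOF OF PROPOSITION 1.**

Here $b\in[0,1]$ denotes the weight of the stock.

*Lower bound.* Run $N=\lfloor\nu\rfloor$ blocks with simple return $-m'$, where $0<m'<m$. Let $\tau$ be the total waiting time. If $\tau\le N$ the best weight is $0$, and this event contributes $P(\tau\le N)$ to $EW^*$. If $\tau\ge N/(1-m')$ the best weight is $1$, and the contribution is $P_1(\tau\ge N/(1-m'))=P(\tau\ge N)$. In between, the computation in the proof of Lemma 2 gives

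$$\gamma(N)\int_N^{N/(1-m')}\frac{d\tau}{\tau}=\gamma(N)\ln\frac1{1-m'}.$$

Apply Lemma 1 and let $m'\uparrow m$.

*Upper bound.* Invest one dollar at $b=0$, one dollar at $b=1$, and $\gamma(\nu)\,m\,db/(1-mb)$ on the interval. The cost is as claimed. If an endpoint is optimal, the payoff is at least $W^*$.

Otherwise $(\ln W)'(\hat b)=0$ at the best weight $\hat b$. On $[0,1]$,

$$(\ln W)''(b)=-\sum_j\frac{r_j^2}{(1+br_j)^2}\ge-\frac{q^2}{(1-mb)^2}.$$

Put $t=(1-mb)/(1-m\hat b)$ and $F(t)=(te^{1-t})^\nu$. As a function of $b$, $\ln F$ vanishes together with its derivative at $\hat b$. Its second derivative is $-q^2/(1-mb)^2$. Hence $W(b)\ge W^*F(t)$.

The function $\gamma(\nu)F(t)/t$ is the density of a Gamma variable $Y$ with shape $\nu$ and mean one. Let $t_0>1>t_1$ be the values of $t$ at $b=0$ and $b=1$. The payoff is at least

$$W^*\big[P(t_1\le Y\le t_0)+F(t_0)+F(t_1)\big].$$

The Chernoff bounds $P(Y>t_0)\le F(t_0)$ and $P(Y<t_1)\le F(t_1)$ show that the bracket is at least one. ♦

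**PROOF OF LEMMA 3.**

Let $p_s$ be the orthogonal projection of $v_{i_s}$ on the affine hull of $v_{i_0},\dots,v_{i_{s-1}}$. Write $v_{i_s}-p_s=\eta_sf_s$ with $\eta_s>0$ and $|f_s|=1$. This is the Gram–Schmidt procedure for the vectors $v_{i_s}-v_{i_0}$. So the $f_s$ are orthonormal and (ii) holds. Moreover, $\prod_s\eta_s$ is $d!$ times the volume of the simplex with vertices $v_0,\dots,v_d$, which gives (i).

For (iii) it is enough to show that $p_s$ is a convex combination of the earlier vertices. Since the $v_i$ are mutually orthogonal, the coefficients $w_t$ of $p_s$ minimize $\sum_{t<s}w_t^2|v_{i_t}|^2$ subject to $\sum_{t<s}w_t=1$. If the bond is among the earlier assets, it receives all the weight. Otherwise $w_t$ is proportional to $\sigma_{i_t}^{-2}$. In both cases $w_t\ge0$. ♦

**PROOF OF LEMMA 4.**

We first record two facts that are also used for Lemma 5. Let $b'_{i,j}=\hat b_ie^{\rho_{i,j}}/\Lambda_{\rho_j}(\hat b)$ be the weights at the end of period $j$, before rebalancing. Put $g_{i,j}=b'_{i,j}-\hat b_i$. If $z_i=(1+u_i)\hat z_i$ with $u_i\ge-1$ for $i\ne k$, then

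$$\frac{W(b)}{W^*}=\prod_j(1+\alpha_j),\qquad\alpha_j=\frac{\sum_{i\ne k}u_ig_{i,j}}{1+\sum_{i\ne k}u_i\hat b_i},\qquad\sum_j\alpha_j=0.\tag{4}$$

The product formula is a direct computation. The last identity holds because $u=0$ is an interior maximum, so that $\sum_jg_{i,j}=0$ for each $i\ne k$.

Next let $\omega_j=\max_i\rho_{i,j}-\min_i\rho_{i,j}$, where the bond is included. Since $\omega_j^2\le2\sum_i\rho_{i,j}^2$, we have $\sum_j\omega_j^2\le Q^2$ and $\omega_j\le M$. Also

$$|g_{i,j}|\le\min\{1,\ \hat z_i(e^{\omega_j}-1)\}\le\frac{2\omega_j}{1+\hat L_i}.\tag{5}$$

The first inequality holds because $\hat b_i\le\hat z_i$ and $e^{\rho_{i,j}}/\Lambda_{\rho_j}(\hat b)$ lies in $[e^{-\omega_j},e^{\omega_j}]$. For the second, the ratio of the minimum to $\omega_j$ is largest at $\omega_j=\ln(1+e^{\hat L_i})$, and this number is at least $(1+\hat L_i)/2$.

Under the first alternative of the lemma,

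$$|u_i|\le L_i-\hat L_i\le2\kappa(1+\hat L_i)/Q.$$

Hence $|u_ig_{i,j}|\le4\kappa\omega_j/Q$ by (5). Also $|u_i|\hat b_i\le2\kappa$, because $(1+L)e^{-L}\le1$.

Under the second alternative, taking $u_i=0$ if $\hat z_i=0$, we have

$$|u_ig_{i,j}|\le(\hat z_i-z_i)\,\omega_je^M\le\kappa\omega_j/Q,\qquad|u_i|\hat b_i\le\kappa.$$

The denominator in (4) is therefore at least $7/8$, and $|\alpha_j|\le\omega_j/(2Q)$. Since $\ln(1+\alpha)\ge\alpha-\alpha^2$ for $|\alpha|\le1/2$, we obtain $W(b)\ge e^{-1/4}W^*$. ♦

**PROOF OF LEMMA 5.**

Use the ranking given by $\hat x$. We claim that in every period

$$\hat L_{i_s}|g_{i_s,j}|\le\eta_s|\langle f_s,y_j\rangle|+o(1)\,\omega_j.\tag{6}$$

Drop the index $j$, and write $L=\hat L_{i_s}$, $L^-=\hat L_{i_{s-1}}$ and $\xi=\eta_s\langle f_s,y\rangle$. Separation gives $L\ge e^a-1$ and $L^-=o(L)$. There are three cases.

1. Suppose $\omega\le L/2$. By (5), $L|g_{i_s}|\le Le^{-L/2}\omega=o(1)\omega$.

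2. Suppose $\omega>L/2$ and $\xi\le L-L^--\sqrt L$. By Lemma 3(iii),
$$b'_{i_s}\le\min_{t<s}\frac{b'_{i_s}}{b'_{i_t}}\le e^{L^--L+\xi}\le e^{-\sqrt L}.$$
The same bound holds for $\hat b_{i_s}$, so $L|g_{i_s}|\le2\omega e^{-\sqrt L}=o(1)\omega$.

3. Suppose $\omega>L/2$ and $\xi>L-L^--\sqrt L$. Then $L|g_{i_s}|\le L\le\xi+o(1)\omega$.

This proves (6). Let $\zeta_j\in\mathbb R^d$ have coordinates $\hat L_{i_s}g_{i_s,j}/(q\eta_s)$. Since $\omega_j\le C|y_j|$ and the $f_s$ are orthonormal, (6) gives $|\zeta_j|\le(1+o(1))|y_j|/q$. The budgets give $\sum_j|y_j|^2\le dq^2$. Hence

$$\sum_j|\zeta_j|^2\le d+o(1).\tag{7}$$

Fix $R>0$, and for $w\in[-R,R]^d$ put $x_{i_s}=\hat x_{i_s}+w_s/(q\eta_s)$. For large $a$ these points lie in the domain of integration. By Lemma 3(i), $dx=dw/\prod_iq_i$. Since $\hat L_{i_s}\le e^{-a}q$,

$$u_{i_s}=-(1+o(1))\frac{\hat L_{i_s}w_s}{q\eta_s}=o(1).$$

It follows that $\max_j|\alpha_j|=o(1)$ and $\alpha_j=-\langle w,\zeta_j\rangle+o(1)|\zeta_j|$. By (4) and (7),

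$$\ln\frac{W(b(k,x))}{W^*}\ge-\frac12\sum_j\langle w,\zeta_j\rangle^2-o(1).$$

Let $p_R$ be the standard Gaussian measure of $[-R,R]^d$, and let $Z$ be a standard Gaussian vector conditioned on this cube. It has mean zero and covariance $\beta_RI$ with $0<\beta_R\le1$. By Jensen's inequality and (7),

$$\begin{aligned}(2\pi)^{-d/2}\int_{[-R,R]^d}e^{-\frac12\sum_j\langle w,\zeta_j\rangle^2}dw&=p_R\,E\exp\Big(\tfrac12|Z|^2-\tfrac12\sum_j\langle Z,\zeta_j\rangle^2\Big)\\&\ge p_R\exp\Big(\tfrac{\beta_R}2\Big(d-\sum_j|\zeta_j|^2\Big)\Big)\ \ge\ p_R-o(1).\end{aligned}$$

Since $p_R\to1$ as $R\to\infty$, the lemma follows. ♦

**PROOF OF LEMMA 6.**

*The plan.* Run one round at height $H$. Rank the assets as $i_0,\dots,i_d$ by increasing reading, breaking ties by index. Stop unless $1\le\ell_{i_s}\le2H$ for all $s\ge1$. Otherwise set

$$J_s=\Big(1+\frac1a\Big)\ell_{i_s},\qquad n_s=\Big\lfloor\Big(1-\frac1a\Big)\frac{q^2\eta_s^2}{J_s^2}\Big\rfloor.$$

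For each $s$, run $n_s$ blocks with the jump $\rho^s$ that corresponds to $y=J_sf_s/\eta_s$.

There are finitely many possible jumps, all of size at most $CH$. Also $n_s\ge e^{2a}/C$ for large $a$. Since the $f_s$ form an orthonormal basis, the squared jumps of stock $i$ sum to at most

$$2H^2+\Big(1-\frac1a\Big)q_i^2\sum_s\langle f_s,e_i\rangle^2\le2e^{-2a}q^2+\Big(1-\frac1a\Big)q_i^2<q_i^2.$$

*Its value.* Let $W_1(b)$ be wealth after the first round. Define

$$A(k,x)=\prod_s\gamma(n_s)\,\left|\det\frac{\partial(\ln\Lambda_s(b(k,x)))_s}{\partial x}\right|,$$

with $A=0$ if the plan stops after that round. Condition on the round and apply Lemma 2 to $\phi W_1$. The maps $x\mapsto b(k,x)$ are diffeomorphisms of $(0,\infty)^d$ onto disjoint subsets of $B$, and $W_1(b)$ is the density of $P_b$ for the round. So Tonelli's theorem gives

$$E\max_b\phi(b)W(b)\ge\sum_k\int_{D(a,H)}\phi(b(k,x))\,E_{b(k,x)}A(k,x)\,dx.\tag{8}$$

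Fix $b=b(k,x)$ with $x\in D(a,H)$. Every $L_i$ is below $H$. By (3), with $P_b$-probability $1-o(1)$ we have $|\ell_i-L_i|\le a$ for all $i$. Consider this event. Consecutive values of $L_i$ differ by at least $e^a-1$, so the ranking is that of $b$, and the plan continues. Moreover,

$$J_s=(1+o(1))L_{i_s},\qquad J_s-L_{i_s}\ge L_{i_s}/a-a-1\to\infty.$$

Let $b^s_i=b_ie^{\rho^s_i}/\Lambda_s(b)$ be the weights after the jump $\rho^s$. For $t<s$, Lemma 3(ii) gives

$$b^s_{i_t}/b^s_{i_s}=\exp(L_{i_s}-L_{i_t}-J_s)=o(1).$$

For $t>s$, separation gives

$$b^s_{i_t}/b^s_{i_s}\le\exp(L_{i_s}-L_{i_t}+CJ_s)=o(1).$$

Thus $b^s_{i_s}=1-o(1)$, while $b_{i_t}=o(1)$ for all $t\ge1$. Differentiating, for $s,t\ge1$,

$$\frac{\partial\ln\Lambda_s}{\partial x_{i_t}}=-(1+L_{i_t})(b^s_{i_t}-b_{i_t})=-L_{i_t}\big(\mathbf 1_{s=t}+o(1)\big).$$

The determinant therefore has absolute value $(1+o(1))\prod_sL_{i_s}$. By Stirling's formula, $\gamma(n_s)=(1+o(1))\,q\eta_s/(\sqrt{2\pi}L_{i_s})$. With Lemma 3(i), this gives

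$$A(k,x)=(1+o(1))\prod_i\frac{q_i}{\sqrt{2\pi}}$$

on the event under consideration. Since $A\ge0$ elsewhere, the lemma follows from (8). ♦

**PROOF OF PROPOSITION 3.**

*Sufficiency.* Choose $C_0$ so that $\ln(1+2Q)+1\le\ln q+C_0$ for all $q\ge1$. For each $k$ and each set $I$ of other assets, consider the portfolios $b(k,x)$ with $x_i=\infty$ for $i\notin I\cup\{k\}$. Invest in them with density

$$1\big/h\big((\max_{i\in I}x_i-C_0)_+\big)$$

on $[0,\infty)^I$. When $I$ is empty, this means an atom of mass $1/h(0)$. The total cost is finite when the integral in the proposition converges.

Take a path in $\Psi(q,\infty)$, so that $M=Q$. Let $q_0\ge1$ be such that $Q\ge1$ and $e^{-Q}\le\kappa/Q$ for $q\ge q_0$, and suppose that $q\ge q_0$. Put $I=\{i\ne k:\hat L_i\le2Q\}$. Lemma 4 applies to every portfolio with $x_i\in[\hat x_i,\hat x_i+\kappa/Q]$ for $i\in I$ and $z_i=0$ for the other $i\ne k$. On this box the density is at least $1/h(\ln q)$. Hence

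$$G_n\ge\frac{(\kappa/Q)^d\,W^*}{2h(\ln q)}.$$

Multiplying the investment by a constant gives the guarantee for $q\ge q_0$. A further constant handles $1\le q\le q_0$, since then $\Psi(q,\infty)\subset\Psi(q_0,\infty)$ and $h(\ln q)\ge h(0)$.

*Necessity.* Fix a large $a$ and an integer $N$. The adversary first searches, by running rounds at the heights $H=2^pe^a$ for $p=0,\dots,N$. The search *succeeds* at the first round in which all readings are at most $H/2$. He then runs the plan of Lemma 6 with this $H$ and with $q=e^aH$. If the search does not succeed, he stops.

Let $H$ be the last height used. The search adds at most $3H^2$ to the squared jumps of each stock. So for small $\delta$ each path of Lemma 1 lies in $\Psi(2e^aH,\infty)$, for its own value of $H$. As in that lemma, a strategy with the stated guarantee must have

$$G_0\ge E\,\frac{W^*}{(2e^aH)^d\,h(\ln(2e^aH))}.$$

Condition on the search and apply Lemma 6, taking for $\phi(b)$ the wealth of $b$ at the end of the search. As in (8), we obtain

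$$CG_0\ge\sum_k\int E_{b(k,x)}\left[\frac{\mathbf 1\{\text{the search succeeds and }x\in D(a,H)\}}{h(\ln(2e^aH))}\right]dx.\tag{9}$$

Fix an $a$-separated $x$, put $X=\max_ie^{x_i}=1+\max_iL_i$, and suppose that $8X\le2^Ne^a$. By (3), the probability under $P_{b(k,x)}$ that some reading of the search, at some height $H$, differs from $\min(L_i,H)$ by more than $H/8$ is at most

$$\sum_{p\ge0}2(d+1)\exp(C-2^pe^a/8)\le\frac12 .$$

Suppose that no reading does. A round with $H<X$ then has a reading of at least $H-1-H/8>H/2$. A round with $H\ge4X$ has all readings below $H/2$. So the search succeeds with $X\le H\le8X$. In particular $x\in D(a,H)$ and $\ln(2e^aH)\le\max_ix_i+a+3$.

Substitute this in (9) and let $N\to\infty$. By (2), the $a$-separated points with $\max_ix_i\le s$ have volume $(s-da)_+^d$. Therefore

$$\int_{da}^\infty\frac{(s-da)^{d-1}}{h(s+a+3)}\,ds\le CG_0<\infty,$$

which implies that the integral in the proposition converges. ♦
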